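# A Short Proof that the Most Significant Substring Can Be Found in $O(n^{3/2})$ Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The most significant substring (MSS) of a string is the one whose letter counts have the largest chi-square value against a given distribution. Sachan and Bhattacharya gave an exact algorithm for finding it, with running time $O(kn^{3/2})$ with high probability on a random string of length $n$ over $k$ letters. We give a short proof of their theorem for every fixed alphabet and distribution. Correctness follows from the triangle inequality. The running time follows from one long run of the rarest letter and a first-moment count, and the only concentration result used is Bernstein's inequality. The proof applies both to a simplified algorithm and to the original one. We also show that the bound holds for every memoryless source, but not for every string.

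## 1. MOTIVATION

A long record of events, such as a genome or a series of daily price movements, may look ordinary overall and still contain an unusual stretch. To locate that stretch, one compares the letter counts of each substring with those predicted by a *null model*. Here the null model draws letters independently from $\{1,\dots,k\}$, $k\ge2$, with positive probabilities $P=(p_1,\dots,p_k)$. A substring of length $l$ with letter counts $Y_1,\dots,Y_k$ has the *chi-square value*

$$X^2=\sum_{a=1}^k\frac{(Y_a-lp_a)^2}{lp_a}. \tag{1}$$

PROBLEM 1 (MOST SIGNIFICANT SUBSTRING). *Given $P$ and a string $S$ of length $n$, return a nonempty substring that maximizes $X^2$.*

Exhaustive search examines $\Theta(n^2)$ substrings. The main theorem of Sachan and Bhattacharya [8] says that an algorithm which is always correct solves Problem 1 in $O(kn^{3/2})$ time with high probability under the null model. Our purpose is to prove this simply. As in [8], $k$ and $P$ are fixed, and arithmetic operations, square roots and rounding take unit time. Implied constants may depend on $P$, and we do not optimize them.

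Section 2 compares our argument with earlier work. Sections 3–5 contain the whole proof. Section 6 notes two variants, and Section 7 concludes. The appendix concerns only inputs that do not come from the null model.

## 2. RELATED WORK

Dutta and Bhattacharya [3] proposed heuristics for Problem 1. The exact algorithm of [8] fixes a start position and skips end positions that cannot beat the best value found so far. We keep its plan, which is to show that the best value is at least of order $\log n$, that typical substrings fall well below it, and that the skips are therefore long. The steps are replaced as follows.

| Step | In [8] | Here |
|---|---|---|
| Skipping is safe | Two algebraic lemmas, a chain-cover theorem and a quadratic equation | The triangle inequality |
| The best value is large | Normal approximation, Pearson's limit theorem and maxima of $\chi^2$ variables | A run of one letter |
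| Skips are long | Estimates for the coefficients and root of the quadratic, using Hoeffding's inequality and the $\chi^2$ tail | One tail bound |
| Iterations are few | A recurrence solved by induction | Each long skip raises $\sqrt l$ by a fixed amount |

These replacements also close two gaps. Lemma 4 of [8] assigns an exact $\chi^2$ law to blocks of constant length, although their values are bounded and cannot reach $\ln n$. Lemma 5 of [8] controls one skip with probability $1-\epsilon$, but is then applied to all skips, whose positions depend on the input.

Geometric methods treat related problems. Bernholt, Eisenbrand and Hofmeister [1] optimize interval scores by planar convex hulls, which is faster for $k=2$. Pishchagina et al. [7] use hulls in higher dimensions for changepoint detection. Their analysis relies on exact formulas for the hulls of random walks with continuously distributed steps. Sharp asymptotics for the largest standardized increment of a scalar walk are given by Kabluchko and Wang [6]. We need none of these results, and we know of no other proof of the theorem of [8] for general $k$.

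Our tools are classical. Stepping by the distance to the record divided by a Lipschitz constant is the covering method of Evtushenko [5]. The block argument for long runs is the easy half of the Erdős–Rényi law [4]. Bounding a norm through finitely many directions is the usual net argument [9, Chapter 4].

## 3. DEFINITIONS AND OBSERVATIONS

For $0\le i<j\le n$, write $S(i,j]$ for the substring in positions $i+1,\dots,j$. Associate with each letter $a$ the vector $v_a\in\mathbb R^k$ with coordinates

$$(v_a)_b=\frac{\mathbf 1[a=b]-p_b}{\sqrt{p_b}}.$$

DEFINITION 1 (SCORE). *If the letter vectors of a string of length $l$ sum to $D$, its* score *is $X=\|D\|/\sqrt l$, where the norm is Euclidean. We write $X(i,j)$ for the score of $S(i,j]$.*

The square of the score is exactly (1). Put $p=\min_a p_a\le 1/2$ and $B=\sqrt{1/p-1}\ge1$. Since $\|v_a\|^2=1/p_a-1$, we have $\|v_a\|\le B$, with equality for a rarest letter.

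LEMMA 1. *Adding any $x$ letters to a string of length $l$ raises its score by at most $Bx/\sqrt l$.*

PROOF. The numerator $\|D\|$ grows by at most $Bx$, and the denominator does not decrease. □

## 4. THE MSS ALGORITHM

Algorithm 1 maintains the best score $M$ seen so far and skips as far as Lemma 1 permits.

**Algorithm 1** Finding the MSS

```
1: M ← 0
2: for i = n−1 down to 0 do
3:     j ← i+1
4:     while j ≤ n do
5:         X ← X(i,j)
6:         if X > M then M ← X; best ← (i,j)
7:         δ ← (M − X)·√(j−i) / B
8:         j ← j + max(1, ⌈δ⌉)
9: return best
```

We call one pass through lines 5–8 an *evaluation*. It takes $O(k)$ time once prefix counts have been tabulated, which costs $O(kn)$. The substrings with a given $i$ form *row* $i$.

A skipped substring extends an evaluated one by $x<\delta$ letters, so its score is at most $M$ by Lemma 1. Hence the algorithm is correct on every input. The analysis will use only the following two properties.

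**(A)** Throughout row $i$, $M$ is at least the score of every substring of $S(i+1,n]$.

**(B)** Each evaluation advances $j$ by at least $\max(1,\delta)$.

### 4.1 The Chain-Cover Rule

The algorithm of [8] differs in line 7. Let the current substring have sum $D$ and length $l$. In place of $\delta$, that algorithm uses the largest $\rho\ge0$ such that

$$\|D+xv_a\|^2\le M^2(l+x)\qquad\text{for all letters $a$ and all } x\in[0,\rho]. \tag{2}$$

Multiplied by $p_a$, this is inequality (21) of [8], and $\rho$ is found by solving $k$ quadratics. (The pseudocode in [8] selects the binding letter using $x$ before computing $x$. We resolve this by trying every letter, and we always advance by at least one position.)

This rule is also safe. If $x<\rho$ letters are appended, the new sum is the average of $D+xv_a$ over the appended letters $a$, so the new score is at most $M$. Moreover $\rho\ge\delta$, because $\|D\|+B\delta=M\sqrt l$. Thus the original algorithm is correct and satisfies (A) and (B).

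## 5. ANALYSIS OF THE MSS ALGORITHM

THEOREM 1. *Algorithm 1 and the chain-cover algorithm return an MSS of every string. Under the null model, each makes $O(n^{3/2}/\sqrt{\log n})$ evaluations, both in expectation and with probability $1-O(n^{-1/20})$. In particular, each runs in $O(kn^{3/2})$ time with high probability.*

The logarithmic saving is suggested by equation (35) of [8]. To prove the theorem, we show that in a row of $m$ substrings the record $M^2$ is usually at least $1.4\ln m$, while very few substrings have $X^2>1.3\ln m$.

LEMMA 2. *With probability $1-O(1/m)$, a null string of length $m-1$ has a substring with $X^2\ge1.4\ln m$.*

PROOF. Let $r=\lceil1.4B^{-2}\ln m\rceil$. A run of $r$ copies of a rarest letter has $X^2=B^2r\ge1.4\ln m$. Since $B^2\ge1$, we have $1/p=1+B^2\le2^{B^2}$. A given block of $r$ letters is therefore such a run with probability at least

$$p^r\ge p\,2^{-1.4\ln m}\ge p\,m^{-0.98}.$$

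The string contains $\lfloor(m-1)/r\rfloor$ disjoint blocks. They all fail with probability at most $\exp(-\Omega(m^{0.02}/\ln m))=O(1/m)$. □

For the next lemma we recall Bernstein's inequality [2, Chapter 2]. If $Z_1,\dots,Z_l$ are independent, with mean $0$, variance at most $1$ and $|Z_t|\le B$, then for $y>0$,

$$\Pr\Big\{\sum_t Z_t\ge y\sqrt l\Big\}\le\exp\Big(-\frac{y^2/2}{1+By/(3\sqrt l)}\Big)\le\exp\Big(-\frac{y^2}2+\frac{By^3}{6\sqrt l}\Big). \tag{3}$$

LEMMA 3. *A null string of length $l\ge m^{0.4}$ has $X^2>1.3\ln m$ with probability $O(m^{-0.6})$, uniformly in $l$.*

PROOF. By compactness of the sphere, there is a finite set $U$ of unit vectors, depending only on $k$, such that $\max_{u\in U}\langle u,w\rangle\ge\sqrt{12/13}\,\|w\|$ for all $w\in\mathbb R^k$. So $X^2>1.3\ln m$ implies that $\langle u,D\rangle\ge y\sqrt l$ for some $u\in U$, where $y=\sqrt{1.2\ln m}$.

Fix $u$ and draw a letter $a$ from $P$. The variable $u_a/\sqrt{p_a}$ has second moment $1$, and subtracting its mean gives $\langle u,v_a\rangle$. Hence $\langle u,v_a\rangle$ has mean $0$, variance at most $1$ and absolute value at most $B$. Since $y^3/\sqrt l=O(1)$, inequality (3) bounds the probability for this $u$ by $O(e^{-y^2/2})=O(m^{-0.6})$. Sum over $U$. □

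PROOF OF THEOREM 1. Correctness was shown in Section 4. Row $n-1$ costs one evaluation, so consider row $i$ with $m=n-i\ge2$. Call a substring in this row *exceptional* if

1. its length is less than $m^{0.4}$, or
2. it has $X^2>1.3\ln m$, or
3. no substring of $S(i+1,n]$ has $X^2\ge1.4\ln m$.

We count all exceptional substrings, whether or not the algorithm visits them. By Lemmas 2 and 3, their expected number in the row is at most

$$m^{0.4}+m\cdot O(m^{-0.6})+m\cdot O(1/m)=O(m^{0.4}).$$

Their number $N$ over all rows thus has expectation $O(n^{1.4})$.

Now suppose that the algorithm evaluates a non-exceptional substring of length $l$. Put $g=\sqrt{\ln m}/(100B)$, and note that $g\le\sqrt l$. By (A),

$$M-X\ge(\sqrt{1.4}-\sqrt{1.3})\sqrt{\ln m}\ge3Bg.$$

By (B), the next length is at least $l+3g\sqrt l\ge(\sqrt l+g)^2$. Each such evaluation therefore raises $\sqrt l$ by at least $g$, and the row contains at most $1+\sqrt m/g$ of them. Summing over the rows, the total number of evaluations is at most

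$$N+n+100B\sum_{m=2}^n\sqrt{\frac m{\ln m}}=N+O\Big(\frac{n^{3/2}}{\sqrt{\log n}}\Big).$$

This gives the bound in expectation. By Markov's inequality, $N\le n^{1.45}$ with probability $1-O(n^{-1/20})$, which gives the bound with high probability. □

### 5.1 Nature of the String

Section 5.1 of [8] argues informally that departing from the null model can only speed up the search, so that the bound should hold for all inputs. The bound does extend to every memoryless source, but it fails for arbitrary strings. Both facts are proved in the appendix.

PROPOSITION 1. *Suppose the letters are drawn independently from a fixed distribution $Q\ne P$ and scored against $P$. Then both algorithms make $O(n^{3/2})$ evaluations with probability $1-O(1/n)$, with constants depending on $P$ and $Q$.*

PROPOSITION 2. *For $k=4$ and uniform $P$, there are arbitrarily long strings on which both algorithms make $\Omega(n^2)$ evaluations.*

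## 6. OTHER VARIANTS OF THE PROBLEM

The same proof covers two further cases. In each, line 8 advances by one position whenever $X>M$.

**Top-$t$ substrings.** For fixed $t$, keep the $t$ best evaluated substrings in a heap. Let $M$ be the least of their scores, or $0$ until the heap is full. In Lemma 2, divide the blocks into $t$ nearly equal groups and find a run in each. Then $M^2\ge1.4\ln m$ with probability $1-O(1/m)$, and the evaluation bound of Theorem 1 follows as before.

**Significance above a threshold.** To list all substrings with $X^2>\alpha_0$, hold $M$ at $\sqrt{\alpha_0}$. If $\alpha_0\ge1.4\ln n$, the same bound follows without Lemma 2.

We do not revisit the other parameter ranges or the length-constrained variant in [8].

## 7. CONCLUSIONS AND FUTURE WORK

The square root of the chi-square statistic is a scaled Euclidean norm, so the triangle inequality supplies a skipping rule. One run of the rarest letter then sets a record that only $O(n^{1.4})$ substrings are expected to approach, and all other substrings permit long skips. It would be useful to have an equally short analysis for Markov sources. Proposition 2 shows that a subquadratic worst-case bound for general alphabets would need a different algorithm.

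## APPENDIX

PROOF OF PROPOSITION 1. The mean $\mu$ of $v_a$ under $Q$ is nonzero. Apply (3) to each centered and rescaled coordinate, with both signs, and take a union bound over substrings. With probability $1-n^2e^{-\Omega(\sqrt n)}$, every substring of length at least $\sqrt n$ has average letter vector within $\|\mu\|/10$ of $\mu$. Assume this event.

Suppose that $l=j-i\ge\sqrt n$ and $d=n-j\ge16B^2\sqrt n/\|\mu\|^2$. Then also $d\ge\sqrt n$, since $\|\mu\|\le B$. If $w$ and $z$ are the average vectors of $S(i,j]$ and $S(j,n]$, then

$$X(i,n)^2-X(i,j)^2=d\|z\|^2-\frac{ld}{l+d}\|w-z\|^2\ge\frac{d\|\mu\|^2}{2}\ge8B^2\sqrt n.$$

All scores are at most $B\sqrt n$, so $X(i,n)-X(i,j)\ge4B$. By (A) and Lemma 1,

$$M\ge X(i+1,n)\ge X(i,n)-B\ge X(i,j)+3B.$$

By (B), evaluating $S(i,j]$ raises $l$ by at least $3\sqrt l$, and hence raises $\sqrt l$ by at least $1$. Each row thus has at most $\sqrt n$ evaluations of this kind, and only $O(\sqrt n)$ other end positions. □

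PROOF OF PROPOSITION 2. Here $B^2=3$. The blocks `1234`, `1134` and `1233` have the respective sums

$$0,\qquad u=(2,-2,0,0),\qquad w=(0,0,2,-2).$$

Let $K$ be a large integer, $n=64K^2$ and $f(t)=\min(t/4,K\sqrt t)$. Build $S$ from blocks, working outward from its midpoint. If $\lfloor f(4r)\rfloor>\lfloor f(4r-4)\rfloor$, the $r$th block on the right is `1134` and the $r$th block on the left is `1233`. Otherwise both are `1234`. The first $t$ letters to the right of the midpoint then sum to $f(t)u+O(1)$, and the first $s$ letters to the left sum to $f(s)w+O(1)$. All implied constants in this proof are absolute.

The function $f$ is increasing and concave with $f(0)=0$, so $0\le f(t_0+t)-f(t_0)\le K\sqrt t$. Since $u$ and $w$ are orthogonal with squared norm $8$, every substring of length $l$ has $\|D\|\le K\sqrt{8l}+O(1)$. Use this bound for $l\ge K^2$, and $X^2\le3l$ for $l<K^2$. The optimal score $M_*$ then satisfies $M_*^2\le8K^2+O(1)$.

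Now let $S(i,j]$ extend $s\ge16K^2$ letters to the left of the midpoint and $t\ge16K^2$ letters to the right. Its sum is $D=K\sqrt t\,u+K\sqrt s\,w+O(1)$. Hence $\|D\|^2\ge8K^2l-O(K^2)$ and $\langle D,v_1\rangle\ge16K^2-O(1)$. For $x\ge0$ it follows that

$$\|D+xv_1\|^2-M_*^2(l+x)\ge x\big(24K^2-O(1)\big)-O(K^2).$$

There is therefore an absolute integer $C$ such that, for all large $K$, appending $C$ copies of the letter `1` to $S(i,j]$ would give a score above $M_*$.

Both algorithms skip an end position only if *every* continuation of the last evaluated substring up to that position would score at most $M\le M_*$. So when $j+C\le n$, no step can pass over all of $j,j+1,\dots,j+C$. This forces $\Omega(K^2)$ evaluations in each of at least $16K^2$ rows, for a total of $\Omega(n^2)$. □
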